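# Spatial Control Horizons in Nonlinear MPC: The Worst-Case Communication Range for Near-Optimal Control Is Quasi-Polynomial in the Controllability Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks of nonlinear discrete time systems with nearest neighbor coupling, additive stage costs and local input constraints. A controllability condition $V_n\le\gamma_nV_1$ and a one-step growth bound are assumed to hold globally. Here $\gamma_n$ is nondecreasing and bounded by $\gamma$, and $\gamma_n/n$ is nonincreasing. We determine how far information must travel per time step if the closed-loop cost is to stay within a factor $1+\varepsilon$ of the centralized optimum, $0<\varepsilon\le1$. In the worst case over graphs of bounded Nagata dimension, such as chains and grids, this range is

$$\varepsilon^{-1}\prod_{k\ge0}\max\{1,\gamma_{2^k}/2^k\}$$

up to a factor $\gamma^{O(\log\log\gamma)}$. For $\gamma_n\equiv\gamma$ it equals $\varepsilon^{-1}\gamma^{(1/2+o(1))\log_2\gamma}$. The upper bound is attained by a stabilizing MPC feedback without terminal constraints or costs. The lower bound holds for all controllers, even with memory, randomization and full knowledge of the model.

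## I. INTRODUCTION

Model predictive control (MPC) replaces an infinite horizon optimal control problem by a sequence of truncated ones. For schemes without terminal constraints or costs, the effect of this truncation can be quantified by a bound $\gamma$ on the ratio between optimal cost and stage cost, cf. [2], [3]. Grüne, Pannek, Seehafer and Worthmann [1] gave a closed formula for the suboptimality index and used it to study the control horizon, i.e., the part of each plan which is applied. Their stability condition needs a prediction horizon of order $\gamma\ln\gamma$ if one element is applied. It needs only about $2\ln(2)\,\gamma$ if half of the plan is applied.

In a large network the problem has to be truncated in space as well. The question of [1] then arises a second time: how does the required horizon, now a communication range, grow with $\gamma$?

Existing decay estimates rely on additional structure. For linear quadratic networks, the loss caused by truncating the optimal gain decays exponentially in the range [4]; see [5] for predictive control of linear networks. Sensitivity estimates for nonlinear programs [6] are local and need second order conditions, and the nonlinear constrained case is left open in [4, Remark 3.11]. The closest nonlinear result is [7], which proves spatial decay of the optimal response to a disturbance at one node. It treats decoupled continuous time dynamics which interact through a quadratic cost.

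We answer the question for coupled nonlinear dynamics. We assume the controllability condition of [1] and a one-step growth bound, both globally on a product state space, and use neither convexity nor smoothness. Our main result, Theorem 9, gives matching upper and lower bounds on the range needed for a prescribed performance on graphs of bounded Nagata dimension. The prediction horizon remains almost linear in $\gamma$, but the range grows like $\gamma^{(1/2+o(1))\log_2\gamma}$. In particular, no polynomial range suffices, whatever controller is used.

The upper bound uses a *spatial control horizon*: a whole cell of subsystems applies one common plan, and the cells change with the state. Plans of adjacent cells disagree, and the growth bound alone would let the resulting error become exponentially large in $\gamma$. We show that it can be repaired by revising the plans near the cell boundary on the time scales $1,2,4,\ldots$, at the price of one overshoot per scale. The lower bound shows that essentially none of these overshoots can be avoided.

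Several ingredients are borrowed. Changing clusters appear in coalitional control [8], [9], and cutting along a cheap layer goes back to Baker [10]. We also use De Giorgi's slicing argument [11] and Widman's hole filling [12]; a related layer argument appears in [7]. The dyadic revisions resemble the logarithmic method of [13].

Section II describes the networks and the feedback law. Section III derives a Lyapunov inequality for arbitrary graphs and cells, and Section IV chooses the cells. Section V determines the minimal range. An example and conclusions follow.

## II. PROBLEM FORMULATION

Let $I$ be the vertex set of a finite connected graph with distance $d$. We consider

$$x_i(t+1)=f_i(x(t),u(t)),\qquad i\in I, \tag{1}$$

where $x\in X=\prod_iX_i$, $u\in U=\prod_iU_i$ and $f:X\times U\to X$. The sets $X_i$ and $U_i$ are arbitrary, and $f_i$ depends only on the components $j$ with $d(i,j)\le1$. Input constraints are expressed by the sets $U_i$. No further constraints are imposed.

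The stage cost is $\ell(x,u)=\sum_i\ell_i(x_i,u_i)$ with $\ell_i\ge0$. It vanishes at an equilibrium $(x^\star,u^\star)$. We put $\ell_i^\star(x_i)=\min_{u_i}\ell_i(x_i,u_i)$ and $\ell^\star=\sum_i\ell_i^\star$. A subsystem *idles* if it applies a fixed minimizer of $\ell_i(x_i,\cdot)$, chosen as $u_i^\star$ at $x_i^\star$.

Let $J_n(x,u)=\sum_{t=0}^{n-1}\ell(x(t),u(t))$, let $V_n$ be its optimal value function, and let $V=V_\infty$. Thus $V_1=\ell^\star$. As in [1], all minima are assumed to be attained.

**Assumption 1.** There are integers $\gamma\ge4$, $L\ge2$ and a sequence $\Gamma=(\gamma_n)_{n\ge1}$ with $1\le\gamma_1\le\gamma_2\le\dots\le\gamma$ such that $g_n:=\gamma_n/n$ is nonincreasing and, for all $x$, $u$ and $n$,

$$V_n(x)\le\gamma_n\ell^\star(x),\qquad V(x)\le\gamma\ell^\star(x), \tag{2}$$

$$\ell^\star(f(x,u))\le L\,\ell(x,u). \tag{3}$$

Both families of sequences studied in [1] are admitted, namely $\gamma_n\equiv\gamma$ and $\gamma_n=C\sum_{j<n}\sigma^j$. Condition (3) holds, e.g., for globally Lipschitz dynamics and positive definite quadratic costs. Both conditions concern the network as a whole, so the controls behind (2) may depend on the entire state.

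For $A\subseteq I$ let $A^r=\{i:d(i,A)\le r\}$, $\ell_A=\sum_{i\in A}\ell_i$ and $\ell_A^\star=\sum_{i\in A}\ell_i^\star$. The truncations $x|_A$ and $u|_A$ are obtained by setting all components outside $A$ to their equilibrium values. Applying (3) to $(x|_{A^1},u|_{A^1})$ gives

$$\ell_A^\star(f(x,u))\le L\,\ell_{A^1}(x,u). \tag{4}$$

**Definition 2 (Feedback with spatial control horizon).** Let $\mathcal P$ be a partition of $I$ into cells, and let $N,r\in\mathbb N$. For each cell $S$, minimize $J_N(x|_S,u)$ subject to the condition that all subsystems outside $S^r$ idle. The feedback $\mu_{\mathcal P}(x)$ applies, on each cell, the first element of that cell's minimizer.

In the problem of cell $S$, all subsystems outside $S^{r+N}$ stay at the equilibrium. Hence it involves only the states in $S$ and the models in $S^{r+N}$.

*Notation.* We write $\log$ for $\log_2$. The boundary $\partial\mathcal P$ consists of all vertices with a neighbor in another cell.

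A *path* is a sequence $z(t)=(x(t),u(t))$, either infinite or of length $T$, i.e., with $t=0,\ldots,T$. It is *valid on* $B\subseteq I$ if (1) holds for all $i\in B$. It is a *trajectory* if it is valid on $I$. We denote by $\|z\|_B$ the sum of $\ell_i(z_i(t))$ over $i\in B$ and all $t$, and put $\|z\|=\|z\|_I$. The same notation is used for sets of pairs $(i,t)$.

## III. STABILITY CONDITION

Define

$$\Lambda=\prod_{k\ge0}\max\Big\{1,\frac{\gamma_{2^k}}{2^k}\Big\}. \tag{5}$$

Only factors with $2^k<\gamma$ can exceed one. Further, let

$$m=1+\lceil\log(\gamma\ln4\gamma)\rceil,\qquad \varrho=1152\,\gamma^2L\,(51m)^m\Lambda,$$

$$\Sigma_A(x)=\sum_{i\in I}e^{-d(i,A)/\varrho}\,\ell_i^\star(x_i),\qquad \Sigma_\emptyset=0.$$

Thus $\Sigma_A(x)$ measures the part of the state located near $A$.

**Theorem 3.** Let Assumption 1 hold. Let $N\ge\gamma+1$, $r=N+\lceil\varrho N\ln(30L)\rceil$ and $\vartheta=e^{-(N-1)/\gamma}$. Then, for every partition $\mathcal P$ and every $x\in X$, the input $u=\mu_{\mathcal P}(x)$ satisfies

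$$\ell(x,u)+V(f(x,u))\le V(x)+40\gamma^2L\vartheta\,\ell^\star(x)+180\gamma^2L\,\Sigma_{\partial\mathcal P}(x). \tag{6}$$

The proof needs three auxiliary results. The first one joins two plans and is the origin of the product (5).

For a nonempty set $A\subseteq I$ put $h(i)=d(i,A)$. A *slab of width $w$* is a set $B=\{s<h\le s+w\}$ with $s\in\mathbb N_0$. Its inner side is $\{h\le s\}$, and its outer side is $\{h>s+w\}$.

Two paths $y,z$ of equal length are *compatible on $B$* if $y$ is valid on $B$ and its inner side, $z$ is valid on $B$ and its outer side, and their initial states agree on $B$. A *join* is a trajectory of the same length which equals $y$ on the inner side, equals $z$ on the outer side, and has their common initial state on $B$.

We say that $P(T,w,c)$ holds if, for every slab $B$ of width $w$, any two compatible paths of length at most $T$ have a join $p$ with

$$\|p\|_B\le cE,\qquad E:=\|y\|_B+\|z\|_B.$$

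**Lemma 4.** Under Assumption 1, $P(T,w_*,2)$ holds for some integers $T\ge\gamma\ln4\gamma$ and $w_*\le8L(51m)^m\Lambda$.

*Proof.* We first note that

$$P(T,w,c)\ \Longrightarrow\ P(T,\lceil c\rceil w,2). \tag{7}$$

Indeed, divide the wide slab into $\lceil c\rceil$ slabs of width $w$. One of them carries at most $E/\lceil c\rceil$ of the costs of $y$ and $z$. A join in this slab costs at most $E$ there, and at most $E$ in the rest of the wide slab.

*One step.* Let $B=\{s<h\le s+4\}$. Let $p(0)$ equal $y(0)$ for $h\le s+2$ and $z(0)$ elsewhere. The successor state agrees with that of $y(1)$ for $h\le s+1$, and with that of $z(1)$ for $h\ge s+4$. At time 1 we copy the inputs there and idle on the two middle levels. By (4), these levels cost at most $L\ell_B(p(0))\le LE$ at time 1. Hence $P(1,4,1+L)$ holds, and (7) gives $P(T_0,w_0,2)$ with $T_0=1$ and $w_0=4(1+L)\le8L$.

*Doubling.* Define $T_{k+1}=2T_k-\lfloor T_k/m\rfloor$. Bernoulli's inequality gives

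$$T_k\ge(2-1/m)^k\ge2^{k-1}\qquad(k\le m).$$

Assume $P(T_k,w_k,2)$ for some $k<m$. Let $B$ consist of consecutive slabs $B_1,B_2,B_3$ of width $w_k$, listed from the inside. Let $y,z$ be compatible on $B$ and of length $T'\le T_{k+1}$. If $T'\le T_k$, a join in $B_2$ costs at most $2E$ on $B$. So let $T'>T_k$.

Join $y$ and $z$ in $B_2$ on the time interval $[0,T_k]$. The result $p$ satisfies $\|p\|_B\le2E$. Among its last $\lfloor T_k/m\rfloor+1$ time instants there is thus one, $\tau$, at which its state $\xi$ satisfies

$$\ell_B^\star(\xi)\le2mE/T_k.$$

Note that $T'-\tau\le T_k$.

Let $q$ be an optimal trajectory on $[\tau,T']$ starting in $\xi|_B$. Put $G_k=\max\{1,g_{2^k}\}$. By (2),

$$\|q\|\le\gamma_{T_k+1}\frac{2mE}{T_k}\le4m\,g_{T_k+1}E\le8mG_kE.$$

The last step uses the monotonicity of $g_n$ if $T_k+1\ge2^k$. Otherwise it uses $\gamma_{T_k+1}\le\gamma_{2^k}$ and $T_k\ge2^{k-1}$.

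At time $\tau$, the state of $q$ agrees with that of $y$ on $B_1$ and with that of $z$ on $B_3$. On $[\tau,T']$, join $y$ with $q$ in $B_1$, and then join the result with $z$ in $B_3$. This yields a trajectory which starts in $\xi$ and costs at most $2E+2\|q\|$ on $B$.

Appending it to the part of $p$ before $\tau$ gives a join of $y$ and $z$ which costs at most $(4+16mG_k)E$ on $B$. Since $m\ge5$, (7) yields $P(T_{k+1},w_{k+1},2)$ with

$$w_{k+1}=3\lceil4+16mG_k\rceil w_k\le51mG_kw_k.$$

The assertion follows with $T=T_m$ and $w_*=w_m$. ∎

From now on, $T$ and $w_*$ are those of Lemma 4. We put $w=8\gamma w_*$, so that $18\gamma w\le\varrho$. For a nonempty set $A$ let

$$\delta(i,t)=d(i,A)-wt/T,\qquad W=\{(i,t):\delta(i,t)\le2w\}.$$

The next lemma repairs, over the infinite horizon, a path which violates the dynamics on $A$.

**Lemma 5.** Let Assumption 1 hold. Let $z$ be an infinite path which is valid on $I\setminus A$, and let $x$ agree with its initial state outside $A$. Then

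$$V(x)\le\|z\|_{\{\delta>2w\}}+9\gamma\Phi,\qquad \Phi:=\ell_A^\star(x)+\|z\|_{\{0<\delta\le2w\}}. \tag{8}$$

*Proof.* Put $D_b=A^{(b+2)w}$ for $b\ge-1$ and $B_b=D_b\setminus D_{b-1}$ for $b\ge0$. Let $\zeta_b$ be the cost of $z$ on $B_b\times[bT,(b+1)T]$. These sets and $(D_{-1}\setminus A)\times\{0\}$ are disjoint subsets of $\{0<\delta\le2w\}$. Therefore

$$\ell^\star_{D_{-1}}(x)+\sum_b\zeta_b\le\Phi.$$

We construct a trajectory from $\xi_0=x$ whose state $\xi_b$ at time $bT$ agrees with that of $z(bT)$ outside $D_{b-1}$. Given $\xi_b$, let $e_b=\ell^\star_{D_b}(\xi_b)$. Let $y$ be an infinite horizon optimal trajectory from $\xi_b|_{D_b}$, so that $\|y\|\le\gamma e_b$. By (2), $V$ decreases along $y$ at least by the factor $1-1/\gamma$ per step. After $T$ steps, the state of $y$ therefore satisfies $\ell^\star\le\gamma e^{-T/\gamma}e_b\le e_b/4$.

The slab $B_b$ consists of $8\gamma$ slabs of width $w_*$. On one of them, $y$ costs at most $e_b/8$. In this slab we join the first $T$ steps of $y$ with $z$ on $[bT,(b+1)T]$. The join starts in $\xi_b$ and equals $z$ outside $D_b$. On $D_b$ it costs at most

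$$(\gamma+\tfrac14)e_b+2\zeta_b.$$

Its final state $\xi_{b+1}$ satisfies $\ell^\star_{D_b}(\xi_{b+1})\le e_b/4+e_b/4+2\zeta_b$. Consequently,

$$e_{b+1}\le\tfrac12e_b+2\zeta_b+\zeta_{b+1},\qquad e_0\le\ell^\star_{D_{-1}}(x)+\zeta_0.$$

Summation gives $\sum_be_b\le6\Phi$.

Concatenate the joins, using the $b$th one for $bT\le t<(b+1)T$. The total cost incurred on the sets $D_b$ is at most $(6\gamma+\frac72)\Phi$. At all other pairs $(i,t)$ the trajectory equals $z$ and $\delta>0$. These pairs contribute at most $\Phi+\|z\|_{\{\delta>2w\}}$. ∎

As a consequence, nearly optimal trajectories incur little cost far away from their initial state. This is a discrete time counterpart of the main result of [7], for coupled dynamics and arbitrary initial states.

**Proposition 6.** Let Assumption 1 hold. If $z$ is an infinite trajectory from $x$ with $\|z\|\le V(x)+\eta$, then, for every nonempty $A$,

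$$\|z\|_A\le\|z\|_W\le\eta+10\gamma\,\Sigma_A(x). \tag{9}$$

*Proof.* The first inequality holds because $\delta(i,t)\le0$ for $i\in A$. Let $F_k=\|z\|_{\{\delta\le2kw\}}$. Lemma 5, applied to the set $A^{2kw}$, yields

$$F_{k+1}\le\eta+9\gamma\big(\ell^\star_{A^{2kw}}(x)+F_{k+1}-F_k\big).$$

With $\theta=1-1/(9\gamma)$, this reads

$$F_k\le\theta F_{k+1}+\ell^\star_{A^{2kw}}(x)+(1-\theta)\eta.$$

Since the $F_k$ are bounded, iteration gives

$$F_1\le\eta+\sum_{k\ge1}\theta^{k-1}\ell^\star_{A^{2kw}}(x)\le\eta+\frac{9\gamma}{\theta}\sum_i\theta^{d(i,A)/(2w)}\ell_i^\star(x_i).$$

Finally, $9\gamma/\theta\le10\gamma$ and $\theta^{1/(2w)}\le e^{-1/\varrho}$. ∎

*Proof of Theorem 3.*

*Step 1: the optimal value of a cell problem.* Fix a cell $S$ and put $\xi=x|_S$. Let $z$ be an infinite horizon optimal trajectory from $\xi$. Let $y$ start in $\xi$, use the inputs of $z$ on $S^{r-t}$ at time $t$, and idle elsewhere. Then $y$ is admissible in Definition 2. By induction, $y(t)=z(t)$ on $S^{r-t}$.

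Let $o_t$ be the cost of $y(t)$ outside $S^{r-t}$. Then $o_0=0$, and (4) gives

$$o_{t+1}\le L\big(o_t+\ell_{I\setminus S^{r-N}}(z(t))\big),\qquad t\le N-2.$$

By Proposition 6 and the choice of $r$,

$$\sum_{t<N}o_t\le NL^N\cdot10\gamma e^{-(r-N)/\varrho}\ell^\star(\xi)\le\gamma\vartheta\,\ell^\star(\xi).$$

This is trivial if $S^{r-N}=I$. Hence the optimal value of the cell problem is at most $V(\xi)+\gamma\vartheta\ell^\star(\xi)$.

*Step 2: extension to the infinite horizon.* We use the tail estimates familiar from [1], [2]. Let $\lambda_0,\ldots,\lambda_{N-1}$ be the stage costs of the cell's minimizer. Let $z^S$ be the trajectory which applies its first input and then continues optimally on the infinite horizon.

By (2), the numbers $\beta_k=\|z^S\|-\sum_{t<k}\lambda_t$ satisfy $\beta_k\le\gamma\lambda_k$ for $1\le k<N$. Thus $\beta_{k+1}\le(1-1/\gamma)\beta_k$, and so $\beta_N\le\vartheta\|z^S\|$. Step 1 and $\vartheta\le1/2$ now yield

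$$\|z^S\|\le V(x|_S)+\eta\,\ell_S^\star(x),\qquad\eta:=4\gamma\vartheta. \tag{10}$$

This proves (6) if there is only one cell. Otherwise let $A=\partial\mathcal P$.

*Step 3: the sum of the cell values.* Let $\bar z$ be an optimal trajectory from $x$. Each truncation $\bar z|_S$ is valid outside $A$. Lemma 5 therefore gives

$$V(x|_S)\le\|\bar z|_S\|+9\gamma\|\bar z|_S\|_W.$$

Summing over the cells and applying (9) to $\bar z$, we obtain

$$\sum_SV(x|_S)\le V(x)+90\gamma^2\Sigma_A(x). \tag{11}$$

*Step 4: patching the plans.* Now let $z$ be the path which equals $z^S$ on each cell $S$. It is valid outside $A$, and $z(0)=(x,u)$. By (10) and (11),

$$\|z\|\le V(x)+\eta\ell^\star(x)+90\gamma^2\Sigma_A(x).$$

Applying (9) to each $z^S$ gives

$$\|z\|_W\le\eta\ell^\star(x)+10\gamma\Sigma_A(x).$$

Apply Lemma 5 to the shifted path $z(\cdot+1)$ and the state $f(x,u)$. By (4), $\ell_A^\star(f(x,u))\le L\ell_{A^1}(z(0))$. Moreover, $(i,t)\in W$ implies $(i,t+1)\in W$. Hence

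$$\ell(x,u)+V(f(x,u))\le\|z\|+9\gamma L\|z\|_W.$$

Inserting the two preceding estimates proves (6). ∎

## IV. STATE DEPENDENT SPATIAL CONTROL HORIZON

By Theorem 3, the cell boundaries should lie where the state is small. Such boundaries can be found from local information if the graph satisfies the following condition.

**(N$_\nu$)** For each $a\in\mathbb N$ there is a partition $Q_1,Q_2,\ldots$ of $I$ into sets of diameter at most $\nu a$ such that each vertex lies in at most $\nu$ of the sets $Q_j^{2a}$.

This is what we mean by bounded Nagata dimension, cf. [14]. Chains satisfy it with $\nu=5$. Rectangular grids of dimension $D$ satisfy it with $\nu=5^D$, as the partition into cubes of side $a$ shows.

Fix $a$ and such a partition. Given $x$, let $s_j$ be the smallest minimizer of

$$\sum_{i\in Q_j^{2a}}e^{-|d(i,Q_j)-s|/\varrho}\,\ell_i^\star(x_i)\quad\text{over } s\in\{0,\ldots,a-1\}. \tag{12}$$

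Let $\mathcal P(x)$ consist of the nonempty sets $Q_j^{s_j}\setminus\bigcup_{l<j}Q_l^{s_l}$, and define $\mu(x)=\mu_{\mathcal P(x)}(x)$.

**Theorem 7.** Let Assumption 1 and (N$_\nu$) hold, and choose $r$ as in Theorem 3. Suppose that

$$\alpha:=1-40\gamma^2L\,e^{-(N-1)/\gamma}-\frac{720\gamma^2L\,\nu\varrho}{a}>0. \tag{13}$$

Then $\mu_i(x)$ depends only on the states within distance $(2\nu+5)a$ of $i$, and the closed loop satisfies

$$J_\infty^\mu(x)\le\frac1\alpha V(x),\qquad \ell^\star(x_\mu(t))\le\gamma\Big(1-\frac\alpha\gamma\Big)^t\ell^\star(x). \tag{14}$$

In particular, the closed loop is asymptotically stable if $X$ is a metric space and $\ell^\star$ has lower and upper $\mathcal K_\infty$-bounds in the distance to $x^\star$.

*Proof.* The cell of $i$ lies within distance $(\nu+2)a$ of $i$. The cell to which a vertex belongs is determined by the states within distance $(\nu+3)a$ of that vertex. This proves the first assertion.

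If an edge connects two cells and $j$ is the smaller of their indices, then $Q_j^{s_j}$ contains exactly one of its ends. Hence each $i'\in\partial\mathcal P(x)$ satisfies $d(i',Q_j)\in\{s_j,s_j+1\}$ for some $j$. For this $j$ and every $i$,

$$d(i,i')\ge|d(i,Q_j)-s_j|-1.$$

The right hand side exceeds $a$ unless $i\in Q_j^{2a}$.

Averaging over $s$ shows that the minimum in (12) is at most $(1+2\varrho)a^{-1}\ell^\star_{Q_j^{2a}}(x)$. Therefore

$$\Sigma_{\partial\mathcal P(x)}(x)\le\Big(e^{-a/\varrho}+\nu e^{1/\varrho}\frac{1+2\varrho}{a}\Big)\ell^\star(x)\le\frac{4\nu\varrho}{a}\ell^\star(x).$$

Since (13) implies $N\ge\gamma+1$, Theorem 3 applies and gives the relaxed Lyapunov inequality

$$V(f(x,\mu(x)))\le V(x)-\alpha\,\ell(x,\mu(x)).$$

Summation yields the first estimate in (14). The second follows from $\ell^\star\le V\le\gamma\ell^\star$. ∎

None of the constants depends on the number of subsystems.

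## V. MINIMAL COMMUNICATION RANGE

We now show that the product (5) limits every controller.

**Definition 8.** A controller has *range* $R\ge1$ if $u_i(t)$ is a function of the initial states $x_j(0)$ with $d(i,j)\le(t+1)(R+1)$ and of a random variable shared by all subsystems. This random variable is independent of the initial state. The functions may depend on $i$, on $t$ and on the entire model.

The definition covers every feedback which uses the current states within distance $R$. It also covers controllers which store all their information and pass it on over distance $R$ in each step.

Given $\Gamma,\gamma,L,\nu$ and $\varepsilon>0$, consider all networks satisfying Assumption 1 and (N$_\nu$). Let $\hat R$ be the smallest integer $R\ge1$ such that each of them admits a controller of range $R$ with expected closed-loop cost at most $(1+\varepsilon)V(x)$ for all $x$.

**Theorem 9.** Let $L\ge2$ and $\nu\ge5$. There is a constant $c$, depending only on $L$ and $\nu$, such that

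$$\gamma^{-c\log\log\gamma}\,\frac{\Lambda}{\varepsilon}\ \le\ \hat R\ \le\ \gamma^{c\log\log\gamma}\,\frac{\Lambda}{\varepsilon} \tag{15}$$

for all $\Gamma$ and $\gamma$ as in Assumption 1 and all $\varepsilon\in(0,1]$. The lower bound holds for every $\varepsilon>0$, and already for chains.

*Proof.* For the upper bound, apply Theorem 7 with

$$N=1+\lceil\gamma\ln(160\gamma^2L/\varepsilon)\rceil,\qquad a=\lceil2880\gamma^2L\nu\varrho/\varepsilon\rceil.$$

Then $\alpha\ge1-\varepsilon/2\ge1/(1+\varepsilon)$. It remains to note that $(51m)^m=\gamma^{O(\log\log\gamma)}$.

For the lower bound, put $\kappa=5+2\ln\gamma$. Let $H$ be the largest $t$ with $g_t\ge\kappa$, or $H=0$ if there is none. Thus $H\le\gamma/5$. Let $b=2^p$ be the smallest power of two with $b\ge(1+\log\gamma)^2$, so that $2^b\ge\max\{\gamma,\Lambda\}$. Define

$$\Pi=\prod_{l\ge p+3,\ 2^l\le H}\frac{g_{2^l}}{\kappa}.$$

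Each factor in (5) is at most $\gamma$, those with $2^k>H$ are at most $\kappa$, and those with $2^k\ge\gamma$ equal one. Hence

$$\Pi\le\Lambda\le\gamma^{p+3}\kappa^{1+\log\gamma}\,\Pi=\gamma^{O(\log\log\gamma)}\Pi.$$

It therefore suffices to prove, for $R=\hat R$, that

$$\varepsilon R\ge\frac{\Pi}{10\gamma^2}. \tag{16}$$

*Step 1: the case $\Pi<2\gamma$.* Take the chain $0,\ldots,2R+4$ with inputs in $\mathbb Z_2$. Each subsystem is either at its absorbing equilibrium, at cost 0, or holds a bit $\chi_i$, at cost 1. It keeps its bit if $u_{i+1}-u_i\ne\chi_i$ and moves to the equilibrium otherwise. The last subsystem always moves to the equilibrium. Then $V=\ell^\star$, so Assumption 1 holds.

Start from independent uniform bits. Neither $u_0(0)$ nor $u_{2R+4}(0)$ depends on $\chi_{R+2}$. With probability $1/2$, their difference is therefore not equal to $\sum_{i<2R+4}\chi_i$, and then some bit survives. Hence $\varepsilon(2R+5)\ge1/2$. This gives $\varepsilon R\ge1/14$, which implies (16).

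From now on let $\Pi\ge2\gamma$. In particular, $H\ge2^{p+3}$.

*Step 2: the network.* Put $\psi(0)=1$ and

$$\psi(t)=\min\{2^t,g_t/\kappa\}\quad(1\le t\le H),\qquad\psi(t)=0\quad(t>H).$$

Then $1\le\psi\le\gamma$ on $[0,H]$. Let $\omega(t)=\psi(t+1)/\psi(t)$ for $0\le t\le H$. Further, let $\omega(-1)=2$ and $\omega(t)=0$ for $t>H$. Since $g_t$ is nonincreasing, $\omega\le2$.

Let $K=2(H+1)$ and $n=2(H+1)(R+1)+2$, and take the chain $0,\ldots,n$. Subsystem $i$ is either at its absorbing equilibrium or has a state consisting of

- a weight $v_i>0$, which is its stage cost,
- a clock $c_i\in\{-1,0,1,\ldots\}$,
- a phase $\varphi_i\in\mathbb Z_K$ and a constant offset $\chi_i\in\mathbb Z_K$.

An edge $\{i,i+1\}$ is a *wall* if neither end is at the equilibrium and

$$c_i\ne c_{i+1}\qquad\text{or}\qquad\varphi_{i+1}-\varphi_i\ne\chi_i.$$

The input set is $\mathbb Z_K\cup\{\text{wait}\}$. Waiting keeps the phase and advances the clock by one. An input $u_i\in\mathbb Z_K$ sets the phase to $u_i$ and the clock to 0. In both cases the new weight is

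$$v_i^+=\max\Big(\{\omega(c_i)v_i\}\cup\big\{2\min\{v_i,v_j\}:\{i,j\}\text{ is a wall}\big\}\Big).$$

If $v_i^+=0$, the subsystem moves to the equilibrium.

Condition (3) holds because $v_i^+\le2v_i$. To verify (2), start from any state, apply inputs with $u_{i+1}-u_i=\chi_i$ wherever $\chi_i$ is defined, and wait afterwards. No wall remains after the first step, and $t$ steps later the weights are at most $2\psi(t)v_i$. As $\gamma_k\ge g_1\ge\kappa$, the cost of $k$ stages is at most

$$\Big(3+\frac{2\gamma_k}{\kappa}(1+\ln\gamma)\Big)\ell^\star(x)\le\gamma_k\ell^\star(x).$$

Letting $k\to\infty$ gives the bound on $V$. Minimizers exist since the input sets are finite.

*Step 3: walls cannot be avoided.* For convenience, let time start at $t=-1$. Choose $v_i=1/2$, $c_i=-1$, $\varphi_i=0$ and independent uniform offsets. Then $v_i(0)=1$ and $c_i(0)=0$, whatever the inputs are.

We say that $i$ is *reset at time $t$* if $c_i(t)=0$. In this case

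$$v_i(t+s)\ge\psi(s)\,v_i(t)\qquad\text{for all }s\ge0. \tag{17}$$

This is trivial for $s>H$. Otherwise, the resets of $i$ divide the $s$ steps into pieces of lengths $s_1,s_2,\ldots$, and the weight is multiplied by at least $\prod_j\psi(s_j)$. All factors are at least one. Either each of them equals $2^{s_j}$, or one of them equals $g_{s_j}/\kappa\ge g_s/\kappa$. In both cases the product is at least $\psi(s)$.

In particular, $v_i(t)\ge\psi(t)$ for all $i$ and all $t\ge0$. So no subsystem is at the equilibrium during $[0,H]$. The control from Step 2 attains all these bounds at once and is thus optimal. Consequently, the cost $J$ of any trajectory satisfies

$$J-V(x)\ge v_i(t)-\gamma\qquad\text{for all }i\text{ and }t\ge0. \tag{18}$$

Up to time $H$, the phases $\varphi_0$ and $\varphi_n$ are determined by the first $H+1$ inputs of these two subsystems. They are therefore independent of the offset $\chi_{n/2}$, even conditionally on all other offsets. If the chain has no wall at time $t$, then $\varphi_n(t)-\varphi_0(t)=\sum_{i<n}\chi_i$. For each $t\in[0,H]$, this equation has probability $1/K$. Hence, with probability at least $1/2$, the chain contains a wall at every time in $[0,H]$.

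*Step 4: persistent walls produce a weight of size $\Pi$.* Consider a trajectory with a wall at every time in $[0,H]$. If one edge is a wall at $b$ consecutive times in this interval, the smaller of its two weights doubles $b$ times and reaches $2^b\ge\Pi$. Assume that this does not happen.

Within $[0,H]$, the following facts hold.

- **(a)** If a subchain has no wall at time $t'$ and one of its members is reset in $(t,t']$, then all of them are. Indeed, their clocks agree at time $t'$.
- **(b)** If an edge is a wall at time $t$ but not at time $t'>t$, then both ends are reset in $(t,t']$. Indeed, a wall persists while both ends wait, and (a) applies to the edge.
- **(c)** Both ends of a wall at time $t\le H-b$ are reset in $(t,t+b]$. This follows from (b) and our assumption.

Let $\tau_0=b$ and $\tau_k=2\tau_{k-1}+2b$, so that $\tau_k\le2^{k+p+2}$.

*Claim.* Suppose that a subchain $Y$ contains a wall at every time in an interval $[t_0,t_0+\tau_k]\subseteq[0,H]$. Then some $i\in Y$ is reset at times $t\le t'$ in this interval with

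$$v_i(t')\ge v_i(t)\prod_{l=1}^k\frac{g_{\tau_l}}{\kappa}.$$

For $k=0$ this follows from (c), with $t=t'$. For $k\ge1$, let $t^*$ be the midpoint of the interval, and put

$$I_1=[t_0,t^*-b],\qquad I_2=[t^*+b,t_0+\tau_k].$$

Both intervals have length $\tau_{k-1}$. Let $e\subseteq Y$ be a wall at time $t_0$. By (c), its ends are reset in $(t_0,t^*]$. Let $Z\subseteq Y$ be the largest subchain containing $e$ all of whose members are reset in $(t_0,t^*]$.

*Case 1: $Z$ contains a wall at every time in $I_2$.* Apply the induction hypothesis to $Z$ and $I_2$. The subsystem obtained has a further reset in $(t_0,t^*]$, at least $b$ steps before $I_2$.

*Case 2: $Z$ has no wall at some time $\hat t\in I_2$.* Then $Z\ne Y$. So there is an edge $\{j,j'\}\subseteq Y$ such that $j\in Z$ and $j'$ is not reset in $(t_0,t^*]$. By (c), this edge is never a wall during $I_1$. By (a), $j$ is therefore not reset in $(t_0,t^*-b]$.

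It follows that $Z$ contains a wall at every time in $I_1$. Otherwise (b), applied to $e$, and (a), applied to $Z$, would give a reset of $j$ in $(t_0,t^*-b]$.

At time $t^*$ the edge $\{j,j'\}$ is a wall, because exactly one of its ends was reset in $(t_0,t^*]$. By (c), $j$ is reset in $(t^*,\hat t]$. By (a), so is every member of $Z$. Now apply the induction hypothesis to $Z$ and $I_1$. The subsystem obtained has a further reset in $(t^*,\hat t]$, at least $b$ steps after $I_1$.

In either case, the interval between the two resets is extended by $s$ steps to a further reset, where $b\le s\le\tau_k$. Since $2^b\ge\gamma$, we have $\psi(s)=g_s/\kappa\ge g_{\tau_k}/\kappa$. Thus (17) supplies the missing factor, and the claim is proved.

Apply the claim to the whole chain, with $t_0=0$ and the largest $k$ such that $2^{k+p+2}\le H$. We have $g_{\tau_l}\ge g_{2^{l+p+2}}$, and all weights are at least one on $[0,H]$. Hence some weight reaches $\Pi$.

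*Step 5: conclusion.* By Steps 3 and 4 and by (18), the expected excess cost, averaged over the offsets, is at least $(\Pi-\gamma)/2\ge\Pi/4$. On the other hand,

$$V(x)\le\gamma(n+1)/2\le\tfrac52\gamma^2R.$$

This proves (16). ∎

We evaluate (5) for the two families of sequences considered in [1].

**Corollary 10.** Fix $L\ge2$ and $\nu\ge5$. The following statements hold uniformly in $\varepsilon\in(0,1]$.

(i) If $\gamma_n\equiv\gamma$, then

$$\hat R=\varepsilon^{-1}\gamma^{\frac12\log\gamma+O(\log\log\gamma)}.$$

In particular, $\ln(\varepsilon\hat R)\sim(\ln\gamma)^2/(2\ln2)$ as $\gamma\to\infty$.

(ii) Let $\gamma_n=C\sum_{j<n}\sigma^j$ with $C\ge1$ and $\sigma\in(0,1)$, and let $\gamma=\max\{4,\lceil C/(1-\sigma)\rceil\}$. Then

$$\log(\varepsilon\hat R)=\tfrac12(\log C)^2+\log C\cdot\log\frac1{1-\sigma}+O(\log\gamma\,\log\log\gamma).$$

Moreover, $\hat R\le\varepsilon^{-1}\gamma^{O(\log2C)}$.

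*Proof.* In case (i),

$$\log\Lambda=\sum_{k\ge0}\max\{0,\log\gamma-k\}=\tfrac12(\log\gamma)^2+O(\log\gamma).$$

In case (ii), $\gamma_n$ equals $C\min\{n,1/(1-\sigma)\}$ up to a factor of two, and the analogous summation gives the first formula.

For the last bound, use $T_{k+1}=2T_k-\lfloor T_k/2\rfloor$ in Lemma 4. Since $g_n\le C$, the same argument gives $\|q\|\le8CE$ and $w_{k+1}\le63Cw_k$. After $O(\log\gamma)$ rounds, $T_k\ge\gamma\ln4\gamma$. The remaining proofs in Sections III and IV apply with $\varrho=144\gamma^2w_*$. ∎

Superpolynomial growth is thus due to the overshoot. If $C$ is bounded, a range polynomial in $\gamma$ suffices, however slow the decay is.

## VI. EXAMPLE

In [1], a longer control horizon saves a logarithmic factor. Its spatial counterpart can decide whether the closed loop is stable at all. Consider a ring with an even number of subsystems and

$$x_i^+=\big(\tfrac32+u_iu_{i+1}\big)x_i,\qquad \ell_i(x_i,u_i)=\tfrac12(3-u_i)\,x_i^2,$$

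where $x_i\in\mathbb R$ and $u_i\in\{-1,1\}$. Alternating inputs halve the state. Hence Assumption 1 holds with $\gamma_n\equiv4$ and $L=7$. Theorem 7 stabilizes all these rings with one fixed range.

Suppose that $x$ equals $\xi\ne0$ on an arc of $2s+1<|I|$ subsystems and vanishes elsewhere. At time $t$, let $k_t$ count the inputs $-1$ on the arc, and let $j_t$ count the $i$ on the arc with $u_i=u_{i+1}$. Then $k_t+j_t\ge s$ and

$$J_\infty(x,u)\ge\xi^2\sum_{t\ge0}4^{-t}\,(2s+1+k_t+6j_t).$$

It follows that the unique optimal input on the arc is $(1,-1,\ldots,-1,1)$. This remains true if the last state on the arc has larger modulus, since the same control also minimizes the cost of that subsystem. Starting from $x=(1,\ldots,1)$, two natural schemes therefore fail even with an infinite prediction horizon.

- Suppose that each subsystem optimizes for the states within distance $s$ and applies only its own input. Then all subsystems apply $(-1)^s$, and the state grows by the factor $5/2$ in every step. This happens for every $s$ with $2s+1<|I|$.
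- Suppose that the ring is divided once and for all into arcs of odd length, each of which applies its own plan. Then both inputs at each cell boundary equal 1, and the last state of each cell diverges.

## VII. CONCLUSIONS

Under global controllability and growth conditions, we determined the worst-case communication range for near-optimal control of nonlinear networks of bounded Nagata dimension, up to a factor $\gamma^{O(\log\log\gamma)}$. It is given by a product over dyadic time scales, and it is attained by MPC with a state dependent spatial control horizon. For a constant controllability bound, the prediction horizon stays almost linear in $\gamma$, whereas the range is $\varepsilon^{-1}\gamma^{(1/2+o(1))\log_2\gamma}$.

The lower bound concerns closed-loop costs and uses finite input sets. It does not exclude shorter ranges for stability alone or for convex problems. Hard state constraints are not covered, and the numerical constants are too large to serve as design values.
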